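# Valid Instruments Have No Parents: A Short Proof of Falsification using Multi-Environment Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Karlsson, Creastă and Krijthe that an instrumental variable can be falsified by a conditional dependence between two observations from the same environment. Its existing proof is a computer check of 24 causal graphs. We replace this check with two short steps: a valid instrument has no parents, and the mechanism of a parentless variable can be integrated out separately from all the others. The argument needs no faithfulness and allows any number of hidden confounders.

## 1 Introduction

Observations from the same environment share their causal mechanisms, so one observation can carry information about another. When the mechanisms vary independently across environments, the causal graph restricts this information. The restrictions can then be used to test causal assumptions [Guo et al., 2023, Karlsson and Krijthe, 2023].

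We study the main result of Karlsson et al. [2023], their Theorem 4. It says that if a candidate instrument $Z_i$ and the outcome $Y_j$ of another observation are dependent given $Z_j$, then the instrument is invalid. The original proof lists 24 graphs by computer. For each graph it evaluates one d-separation after deleting edges and another in a "twinned" graph, and then compares the answers in a table.

Our contribution is a direct proof of the full theorem under weaker assumptions (Theorem 1, proved in Appendix A.1). It consists of one observation about the parents of the instrument and one integral. It enumerates no graphs, examines no path in the twinned graph, and does not use the global Markov property. As supplements, we recover the original table and give a short proof of the two impossibility results in the same paper.

## 2 Related Works

Closest to our work is Karlsson et al. [2023], from whom we take the model and the statements. Their enumeration is the only earlier proof of the instrument theorem that we know of. Their back-door theorem is quoted from Karlsson and Krijthe [2023], and we neither use nor reprove it. The open path in our Corollary 1 is the kind that the latter paper uses to detect confounding.

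Guo et al. [2023] showed that, for an unconfounded cause and effect with independent mechanisms, the effect is independent of other copies of the cause given its own copy. This is the easy direction of their bivariate causal de Finetti theorem. Our integral is that calculation, written out in full. What we add is the reduction to it: a valid instrument can serve as the cause, with all remaining variables, hidden ones included, as a single effect.

For the supplementary impossibility results, we use the description of d-separation by routes in Studený [1998]. The detours we take are in the spirit of the inducing paths of Verma and Pearl [1990]. Other ways to falsify an instrument include the inequalities of Pearl [1995] and the mechanism-based test of Burauel [2023].

## 3 Problem setting

Let $\mathcal G$ be a directed acyclic graph (DAG) whose vertex set $\mathbf V$ consists of a treatment $X$, an outcome $Y$, an auxiliary variable $Z$, and a finite, possibly empty, set $\mathbf U$ of hidden variables. We write $\mathrm{Pa}(V)$ for the parents of $V$, $\perp\!\!\!\perp_d$ for d-separation, and $\perp\!\!\!\perp_P$ for independence under $P$.

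**Assumption 1** (Roles of the Variables)**.** *(i) $X$ is not a parent of $Z$. (ii) Every hidden parent of $Z$ is also a parent of $Y$.*

Both parts hold in Karlsson et al. [2023]. They assume $X\notin\mathrm{Ancestors}(Z)$, which gives (i). Their only hidden variable is a confounder $U$ with edges $U\to X$ and $U\to Y$ (see their Section 3 and Appendix B.3), which gives (ii).

### 3.1 Assumptions for multi-environment data

Each variable $V$ has a causal mechanism, which is a probability kernel $p_V(dv\mid \mathrm{pa}(v),\theta_V)$. The variables and parameters may take values in arbitrary measurable spaces.

**Assumption 2** (Shared Graph & Independent Mechanisms)**.** *In an environment with $N$ observations $\mathbf V_1,\dots,\mathbf V_N$, the parameters $(\Theta_V)_{V\in\mathbf V}$ and the observations have the joint law*

$$
P^*=\prod_{V\in\mathbf V}P(d\theta_V)\;\prod_{i=1}^{N}\prod_{V\in\mathbf V}p_V\big(dv_i\mid \mathrm{pa}(v_i),\theta_V\big). \tag{1}
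$$

In words, the parameters are drawn independently, once per environment, and the observations are i.i.d. given the parameters. This is the hierarchical model in Definition 2 of Karlsson et al. [2023]. Their Assumption 3 speaks of pairwise independence, but the distribution $P^*$ in their theorem is defined with the product prior, as here. Environments are independent, so we fix an arbitrary one and omit its index.

The *hierarchical DAG* $\mathcal G^*$ has one copy of $\mathcal G$ per observation, together with an edge $\Theta_V\to V_i$ for every $V$ and $i$.

## 4 Testing identification strategies without enumerating graphs

We begin with the main theorem, and then turn to the violations that independence tests cannot see.

### 4.1 Testing the instrumental variable criterion

Let $\mathcal G_{\bar X}$ be $\mathcal G$ without the edges that point into $X$.

**Definition 1** (Instrument [Pearl, 2009])**.** *We call $Z$ an instrument for the effect of $X$ on $Y$ when (i) $(Z\perp\!\!\!\perp_d Y)_{\mathcal G_{\bar X}}$ and (ii) $(Z\not\perp\!\!\!\perp_d X)_{\mathcal G}$.*

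**Theorem 1.** *Under Assumptions 1 and 2, for all $i\neq j$,*

$$
(Z\perp\!\!\!\perp_d Y)_{\mathcal G_{\bar X}}
\;\Longrightarrow\;
\mathrm{Pa}(Z)=\emptyset
\;\Longrightarrow\;
Z_i\perp\!\!\!\perp_{P^*}Y_j\mid Z_j. \tag{2}
$$

*In particular, $Z_i\not\perp\!\!\!\perp_{P^*}Y_j\mid Z_j$ implies $(Z\not\perp\!\!\!\perp_d Y)_{\mathcal G_{\bar X}}$.*

The last sentence is Theorem 4 of Karlsson et al. [2023]. We do not need their hypotheses of faithfulness, non-degenerate mechanisms, $Y\notin\mathrm{Ancestors}(X)$, or $Z\not\perp\!\!\!\perp_d Y$.

The proof is in Appendix A.1. Any parent of $Z$ would connect it to $Y$ in $\mathcal G_{\bar X}$. Without parents, the pair $(Z_i,Z_j)$ is informative about no parameter other than $\Theta_Z$, and $\Theta_Z$ plays no part in generating $Y_j$ from $Z_j$.

The middle condition in (2) also tells us exactly what the test detects.

**Corollary 1.** *Suppose in addition that $P^*$ is faithful to $\mathcal G^*$, meaning that d-connected variables are dependent. Then $Z_i\perp\!\!\!\perp_{P^*}Y_j\mid Z_j$ iff $\mathrm{Pa}(Z)=\emptyset$.*

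*Proof.* One direction is in (2). For the other, Assumption 1 shows that a parent of $Z$ is either $Y$ or a hidden $U$ with $U\to Y$. So $Z_i\leftarrow\Theta_Z\to Z_j$ can be continued by $Z_j\leftarrow Y_j$ or by $Z_j\leftarrow U_j\to Y_j$. The resulting path is open given its only collider, $Z_j$. □

Among the original 24 graphs, $Z$ has a parent exactly when $U\to Z$. These are the eight rows of Table 1 in Karlsson et al. [2023] where the tested independence fails.

**Does it matter that $U$ is a confounder?** Yes: Assumption 1(ii), which holds in all 24 graphs, cannot be deleted. In the graph $Z\leftarrow U\to X\to Y$, the variable $Z$ satisfies Definition 1. Let each $V_i$ be the sum of its parent (if any), $\Theta_V$, and a noise term. Take all parameters and noise terms to be independent centered Gaussians of variance 1, except that $\mathrm{Var}(\Theta_Z)=2$. Then

$$
\mathrm{Cov}(Z_i,Y_j\mid Z_j)=\mathrm{Cov}(Z_i,Y_j)-\frac{\mathrm{Cov}(Z_i,Z_j)\,\mathrm{Cov}(Z_j,Y_j)}{\mathrm{Var}(Z_j)}=1-\frac{3\cdot 2}{5}\neq 0.
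$$

### 4.2 Testing for direct edges

Theorems 2 and 3 of Karlsson et al. [2023] say that independence constraints in $\mathcal G^*$ cannot decide whether a direct edge violates the front-door or the instrumental variable criterion. Each is established by a pair of indistinguishable graphs, as follows.

**Theorem 2** (Karlsson et al. [2023])**.** *Let $\mathbf U=\{U\}$, and consider either of these cases:*

*(a) $\mathcal G$ has the edges $X\leftarrow U\to Y$ and $X\to Z\to Y$, and $\mathcal H$ is $\mathcal G$ with $X\to Y$ added;*

*(b) $\mathcal G$ has the edges $X\leftarrow U\to Y$ and $Z\to X\to Y$, and $\mathcal H$ is $\mathcal G$ with $Z\to Y$ added.*

*Then, for every $N$, the graphs $\mathcal G^*$ and $\mathcal H^*$ have the same d-separations among observed variables.*

The original proofs go through the possible endpoints and conditioning sets. In Appendix A.2 we handle all of them at once by taking a detour around the added edge. Theorem 1 does not depend on this argument.

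## 5 Discussion

We have shown that the multi-environment test for instruments is a test of whether the instrument has a parent. This explains why it detects $U\to Z$ but misses $Z\to U$ and $Z\to Y$: edges leaving $Z$ do not give it a parent.

The proof also shows where the assumptions enter. Faithfulness is needed only to guarantee that a parent is detected. For Theorem 1, the only independence between mechanisms that we use is that of $\Theta_Z$ from the vector of all other parameters. The mechanisms of the treatment, the outcome and the confounders may therefore vary together in any way. Dependence between $\Theta_Z$ and the other mechanisms remains a possible explanation for a rejection.

## References

Patrick F. Burauel. Evaluating instrument validity using the principle of independent mechanisms. *Journal of Machine Learning Research*, 24, 2023.

Siyuan Guo, Viktor Tóth, Bernhard Schölkopf, and Ferenc Huszár. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2203.15756.

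Rickard K.A. Karlsson and Jesse H. Krijthe. Detecting hidden confounding in observational data using multiple environments. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2205.13935.

Rickard K.A. Karlsson, Ștefan Creastă, and Jesse H. Krijthe. Putting causal identification to the test: Falsification using multi-environment data. In *NeurIPS Workshop on Causal Representation Learning*, 2023.

Judea Pearl. On the testability of causal models with latent and instrumental variables. In *Uncertainty in Artificial Intelligence*, pages 435–443, 1995.

Judea Pearl. *Causality*. Cambridge University Press, 2nd edition, 2009.

Milan Studený. Bayesian networks from the point of view of chain graphs. In *Uncertainty in Artificial Intelligence*, 1998. arXiv:1301.7414.

Thomas Verma and Judea Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*, 1990.

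## A Proofs

### A.1 Proof of Theorem 1

*Proof.* For the first implication, suppose that $Z$ has a parent. By Assumption 1, $\mathcal G$ contains $Z\leftarrow Y$ or $Z\leftarrow U\to Y$ for some hidden $U$. Neither path has a collider or an edge into $X$, so $(Z\not\perp\!\!\!\perp_d Y)_{\mathcal G_{\bar X}}$.

For the second, suppose that $Z$ has no parents. Let $W$ collect all variables other than $Z$, and let $\Theta_W$ collect their parameters. Since $Z$ can be sampled first, the product of the other mechanisms is a probability kernel $q(dw\mid z,\theta_W)$. By (1), the law of $(Z_i,Z_j,W_j)$ is

$$
\underbrace{\int p_Z(dz_i\mid\theta_Z)\,p_Z(dz_j\mid\theta_Z)\,P(d\theta_Z)}_{\text{law of }(Z_i,Z_j)}\;\cdot\;\int q(dw_j\mid z_j,\theta_W)\,P(d\theta_W).
$$

The second factor is therefore the conditional law of $W_j$ given $(Z_i,Z_j)$, and it does not involve $z_i$. Hence $Z_i\perp\!\!\!\perp_{P^*}W_j\mid Z_j$, and $Y_j$ is a component of $W_j$. □

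### A.2 Proof of Theorem 2

*Proof.* A *route* is a path that may repeat vertices and edges. Call it *open given $S$* if every occurrence of a collider is in $S$ and every other occurrence of a vertex is outside $S$. For disjoint vertex sets $A,B,S$ in a DAG, $A\perp\!\!\!\perp_d B\mid S$ holds iff no route from $A$ to $B$ is open given $S$ [Studený, 1998, Section 5.1].

Let $A,B,S$ consist of observed vertices. Every open route in $\mathcal G^*$ is also open in $\mathcal H^*$. Conversely, take an open route from $A$ to $B$ in $\mathcal H^*$. It suffices to remove its uses of the added edges one at a time, keeping it open.

In case (a), consider a use of $X_i\to Y_i$, and read the route in that direction. If the route does not reach this occurrence of $X_i$ along an edge pointing into it, replace $X_i\to Y_i$ by $X_i\leftarrow U_i\to Y_i$.

Otherwise the preceding vertex is $\Theta_X$ or $U_i$. Let $D_j$ be the last observed vertex before this occurrence of $X_i$, where $j=i$ is allowed. The hidden vertices in between lie in $\{\Theta_X\}$ or in $\{\Theta_U,U_1,\dots,U_N\}$. Their observed neighbors are all children, and are copies of $X$ or $Y$. So $D\in\{X,Y\}$, and the edge following $D_j$ points into $D_j$. Replace the stretch from $D_j$ to $Y_i$ by

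$$
D_j\leftarrow U_j\leftarrow\Theta_U\to U_i\to Y_i.
$$

In case (b), replace $Z_i\to Y_i$ by $Z_i\to X_i\to Y_i$ if $X_i\notin S$, and by $Z_i\to X_i\leftarrow U_i\to Y_i$ if $X_i\in S$.

Each replacement uses only edges of $\mathcal G^*$ and preserves the collider status of its two ends. Its interior vertices are colliders exactly when they lie in $S$. The route therefore stays open, and after finitely many replacements it lies in $\mathcal G^*$. □
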